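# Committing Bandits via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Bui, Johari and Mannor showed that a decision maker who pays extra for experimenting, and who must eventually settle on one arm, should experiment for $\Theta(\ln T)$ of the $T$ periods. The resulting average regret is $\Theta(\ln T/T)$. We give a short, self-contained proof. The classical lower bounds on which their theorem rests are replaced by the inequality $u+v\le(1+u)(1+v)$ and the concavity of the logarithm. No data-processing or hypothesis-testing inequality is needed. We also recover the constants in their soft deadline bounds. One of these constants requires a consistency hypothesis missing from the original statement, as we show by a counterexample.

## 1 Introduction

Many experiments are run on a live system and end in a decision that cannot be revised. A firm may test several designs on its customers, lose revenue while doing so, and then release one of them. Bui, Johari and Mannor [5] modeled this as the *committing bandit* problem. Their main result concerns a *soft deadline*, where the decision maker selects the length $N$ of the experiment, either in advance or adaptively.

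**Main theorem.** *Fix $K\ge3$ distinct Bernoulli means, all below $1$, assigned to the arms in an unknown order. Whether or not $N$ may be chosen adaptively, the best achievable expected regret, in the worst case over orderings, is $\Theta(\ln T/T)$. It is attained by experimenting for $\Theta(\ln T)$ periods and committing to the empirical best arm.*

The upper bound is a direct application of Hoeffding's inequality, so the difficulty lies in the lower bounds. For these, [5] draws on three earlier theorems, due to Lai and Robbins [9], Mannor and Tsitsiklis [11], and Bubeck, Munos and Stoltz [3].

The simplest general route to such bounds that we know of is that of Garivier, Ménard and Stoltz [7], applied to explore-then-commit strategies in [6]. It computes the expected log-likelihood ratio of two instances, applies a data-processing inequality for $[0,1]$-valued statistics, and estimates the resulting binary divergence. The textbook variant [10, Chapter 16] instead chooses a test event and applies the Bretagnolle–Huber and Markov inequalities. See [2] for a recent account of this chain of arguments.

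We keep the first computation and dispense with the rest. If an arm is pulled $U$ times, then $T\le(1+U)(1+T-U)$ on every sample path. Taking logarithms and averaging bounds $\ln T$ directly by the quantities that regret controls (Lemma 1). The main theorem then takes a few lines (Theorems 2 and 3(2)). This lemma is the simplification we offer. The alternative instances to which we apply it are of the usual kind [6, 9, 11], and the upper bounds use standard arguments.

Section 2 sets up the problem and proves the lemma. Sections 3 and 4 treat the non-adaptive and adaptive regimes, with Theorems 1–5 numbered as in [5]. The supplementary material contains the counterexample and the analyses of two adaptive algorithms, none of which the main theorem needs.

## 2 The committing bandit problem

There are $K\ge2$ Bernoulli arms with means $\theta=(\theta_1,\dots,\theta_K)$, and the horizon is $T\ge3$. The best arm $i^*$ is unique and has mean $\theta^*$. Put $\Delta_i=\theta^*-\theta_i$ and $\Delta=\min_{i:\Delta_i>0}\Delta_i$. The Kullback–Leibler divergence is
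$$D(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$

An algorithm knows $T$ and may randomize. It pulls arms $I_1,\dots,I_N$, observes rewards $X_1,\dots,X_N$, and then plays a single arm $J$ until time $T$. Let $T_i(n)$ count the pulls of arm $i$ in the first $n$ periods.

Rewards earned while experimenting are multiplied by a fixed $\gamma\in[0,1)$. An experimental pull of arm $i$ therefore costs
$$c_i=\theta^*-\gamma\theta_i=(1-\gamma)\theta^*+\gamma\Delta_i\in[\Delta_i,1].$$
We work with the total regret
$$L(\theta):=T\,\mathbb E[\mathrm{Reg}]=\sum_i c_i\,\mathbb E[T_i(N)]+\mathbb E[(T-N)\Delta_J].\tag{1}$$
In particular,
$$L(\theta)\ge\sum_i\Delta_i\,\mathbb E[T_i(T)]\qquad\text{and}\qquad L(\theta)\ge(1-\gamma)\theta^*\,\mathbb E[N].\tag{2}$$

### 2.1 The two regimes

**Regime 1 (non-adaptive).** The number $N$ is fixed before the first pull.

**Regime 2 (adaptive).** The algorithm decides after each pull whether to stop. This includes Regime 1.

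We set $N=T$ if the horizon interrupts the experiment. Insisting on $N<T$ changes nothing below, since committing in the last period to the arm about to be pulled cannot increase regret.

An algorithm is *consistent* if $L(\theta)=o(T^a)$ for every instance $\theta$ and every $a>0$. We assume this only where stated.

When a lower bound asserts that a bad ordering or instance exists, it may depend on $T$. This is unavoidable: committing after one pull to arm $1+(T\bmod K)$ gives $L\le1$ on any fixed instance for infinitely many $T$.

### 2.2 Two inequalities

The upper bounds use one known result.

**Result 1** (Hoeffding [8]). *If $Y_1,\dots,Y_k$ are independent and centered, and each lies in an interval of length $1$, then $\mathbb P(\max_{j\le k}(Y_1+\dots+Y_j)\ge x)\le e^{-2x^2/k}$ for $x\ge0$.*

Draw each arm's rewards in advance. Let $S_i(n)$ be the sum of the first $n$ rewards of arm $i$, and put $Z_i(n)=S_{i^*}(n)-S_i(n)-n\Delta_i$. Result 1 with $k=2n$ gives
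$$\mathbb P(Z_i(n)\ge x)\le e^{-x^2/n},\qquad \mathbb P(Z_i(n)\le-x)\le e^{-x^2/n}.\tag{3}$$

For the lower bounds, run the same algorithm on two instances $\theta$ and $\theta'$, with expectations $\mathbb E$ and $\mathbb E'$.

**Lemma 1.** *Suppose that $0<\theta'_j<1$ whenever $\theta'_j\ne\theta_j$. In either regime, for every arm $i$,*
$$\ln T\le\ln\big(1+\mathbb E[T_i(T)]\big)+\ln\big(1+\mathbb E'[T-T_i(T)]\big)+\sum_j\mathbb E[T_j(N)]\,D(\theta_j\|\theta'_j).$$

*Proof.* The history $h=(I_1,X_1,\dots,I_N,X_N,J)$ takes finitely many values. It determines $U=T_i(T)$ and $V=T-U$. Let $P(h)$ and $P'(h)$ be its probabilities under the two instances. Whenever $P(h)>0$, we have $P'(h)>0$ and
$$T\le(1+U)(1+V)=(1+U)\cdot\frac{(1+V)P'(h)}{P(h)}\cdot\frac{P(h)}{P'(h)}.$$
Take logarithms and apply $\mathbb E$. The first factor has mean $1+\mathbb E[U]$, and the second has mean at most $1+\mathbb E'[V]$. Jensen's inequality thus gives the first two terms.

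In the third factor the algorithm's own choice probabilities cancel, leaving the product of the likelihood ratios of $X_1,\dots,X_N$. The event $\{t\le N,\ I_t=j\}$ is decided before $X_t$ is seen. Given this event, the log-likelihood ratio of $X_t$ has mean $D(\theta_j\|\theta'_j)$. Summing over $t$ and $j$ gives the last term. ∎

The last paragraph is the familiar divergence decomposition [7, 10]. The use of Jensen's inequality on the second factor is also how one proves the easy half of the Donsker–Varadhan variational formula.

## 3 Regime 1: Soft deadline, non-adaptive

Given a set of means, call $\xi>0$ *admissible* if every rule that makes a fixed number $n$ of pulls and then names an arm $J$ has $\mathbb E[\Delta_J]\ge(\Delta/2)e^{-\xi n}$ for some ordering. This is the property that defines the constant $\xi$ in [5].

**Theorem 1.** *Consider any algorithm in Regime 1.*

*(1)* Distribution-dependent lower bounds. *Let $\theta^*<1$.*

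*(a) The value $\xi=-\ln(1-\theta^*)$ is admissible. For every admissible $\xi$, some ordering of the means satisfies*
$$L\ge\Big(\frac{(1-\gamma)\theta^*}{\xi}+o(1)\Big)\ln T.$$

*(b) If the algorithm is consistent, every ordering satisfies*
$$L\ge\Big(\sum_{i\ne i^*}\frac{c_i}{D(\theta_i\|\theta^*)}+o(1)\Big)\ln T.$$

*(2)* Distribution-free lower bound. *For every $T$, one of $K$ fixed instances satisfies*
$$L\ge\frac K{24}(\ln T-\ln K).$$

*Proof.* (1a) We borrow from [3] the idea of looking at zero rewards. Feed the rule $n$ zeros. Some arm is then named with probability at most $1/2$, and we give that arm the best mean. Conditionally on the rule's internal randomness, all $n$ rewards are zero with probability at least $(1-\theta^*)^n$. Hence $\mathbb E[\Delta_J]\ge(\Delta/2)(1-\theta^*)^n$.

For any admissible $\xi$, (1) now gives an ordering with
$$L\ge(1-\gamma)\theta^*N+(T-N)\frac\Delta2e^{-\xi N}.$$
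If $\xi N\ge\ln T-2\ln\ln T$, the first term suffices. Otherwise the second is at least $(\Delta/2-o(1))\ln^2T$.

(1b) Fix $i\ne i^*$, and obtain $\theta'$ by raising $\theta_i$ to some $y\in(\theta^*,1)$. By (2),
$$\mathbb E[T_i(T)]\le\frac{L(\theta)}{\Delta_i},\qquad \mathbb E'[T-T_i(T)]\le\frac{L(\theta')}{y-\theta^*}.$$
By consistency, the first two terms in Lemma 1 are $o(\ln T)$. So $\liminf\mathbb E[T_i(N)]/\ln T\ge1/D(\theta_i\|y)$. Let $y\downarrow\theta^*$ and substitute in (1).

(2) Take $\theta=(\frac12,\frac14,\dots,\frac14)$, together with the $K-1$ instances obtained by raising one $\frac14$ to $\frac34$. Write the largest of their total regrets as $(K-1)x/4$. By (2), some arm $i\ge2$ has $\mathbb E[T_i(T)]\le x$ under $\theta$. The instance $\theta'$ that raises this arm has $\mathbb E'[T-T_i(T)]\le(K-1)x$. Since $D(\frac14\|\frac34)=\frac12\ln3<1$, Lemma 1 gives
$$\ln T\le\ln(1+x)+\ln\big(K(1+x)\big)+x\le\ln K+3x.$$
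Finally, $(K-1)x/4\ge Kx/8$. ∎

Part (2) is the distribution-free bound of [5], with the explicit value $1/24$ for its universal constant. Since $c_i\ge\Delta_i$, parts (1a) and (1b) together give its distribution-dependent coefficient
$$\max\Big\{\frac{(1-\gamma)\theta^*}{\xi},\ \sum_{i\ne i^*}\frac{\Delta_i}{D(\theta_i\|\theta^*)}\Big\}.$$

**Remark 1.** Theorems 1(1) and 3(1) of [5] state the second coefficient for all algorithms, omitting the consistency hypothesis of [9]. In that generality it is false; see Supplement A. The main theorem does not use this coefficient and needs no such hypothesis.

The matching algorithm is given $\Delta$.

---

**Algorithm 1** Non-adaptive Unif-EBA [5]

Pull every arm $n=\lceil\ln T/\Delta^2\rceil$ times. Commit to an arm maximizing $S_i(n)$.

---

**Theorem 2.** *Algorithm 1 satisfies*
$$L\le\frac{\ln T}{\Delta^2}\sum_ic_i+2K.$$

*Proof.* We argue as in [3, Proposition 1]. Committing to an arm with $\Delta_i>0$ requires $Z_i(n)\le-n\Delta_i$. By (3), this has probability at most $e^{-n\Delta^2}\le1/T$. So (1) gives $L\le n\sum_ic_i+K$. Rounding $n$ up costs at most $\sum_ic_i\le K$. ∎

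As $\sum_ic_i=K(1-\gamma)\theta^*+\gamma\sum_i\Delta_i$, this is exactly the bound in [5]. The proof also allows ties for the best arm.

## 4 Regime 2: Soft deadline, adaptive

Adaptive stopping does not improve the order of the regret, even for an algorithm that is told the set of means.

**Theorem 3.** *Consider any algorithm in Regime 2.*

*(1) Parts (1b) and (2) of Theorem 1 hold unchanged.*

*(2) Fix a set of means whose two largest members satisfy $0<\mu<\theta^*<1$. Let $\kappa=\max\{D(\mu\|\theta^*),D(\theta^*\|\mu)\}$, and let $\Lambda$ be the largest total regret over orderings. Then every ordering satisfies*
$$\frac{\ln T-2\ln(1+\Lambda/\Delta)}{\kappa}\le\mathbb E[N]\le\frac{\Lambda}{(1-\gamma)\theta^*}.\tag{4}$$
*Consequently $\Lambda\ge\big((1-\gamma)\theta^*/\kappa+o(1)\big)\ln T$.*

*Proof.* (1) Those proofs did not use that $N$ is fixed.

(2) Let arm $i$ have mean $\mu$, and obtain $\theta'$ by exchanging the means of $i$ and $i^*$. By (2), both expectations inside the logarithms in Lemma 1 are at most $\Lambda/\Delta$. The remaining sum is at most $\kappa\,\mathbb E[N]$. This proves the left inequality in (4), and the right one follows from (2). For the last claim, either $\Lambda>\ln^2T$, or the numerator on the left of (4) is $\ln T-O(\ln\ln T)$. ∎

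**Proof of the main theorem.** Three or more distinct means below $1$ satisfy $0<\mu<\theta^*<1$. Theorem 3(2) therefore gives $\Lambda=\Omega(\ln T)$ in both regimes. Algorithm 1 belongs to both regimes, has $N=\Theta(\ln T)$, and achieves $\Lambda=O(\ln T)$ by Theorem 2. ∎

By (4), *every* algorithm with $\Lambda=O(\ln T)$ has $\mathbb E[N]=\Theta(\ln T)$ on every ordering. A logarithmic experiment is thus necessary as well as sufficient.

For completeness we also treat the two adaptive algorithms analyzed in [5], with proofs in Supplements B and C. The first is given $\Delta$ and $\theta^*$. Its last instruction below settles a case that [5] leaves unspecified.

---

**Algorithm 2** SEC1 [5]

Let $n=\lceil\ln T/\Delta^2\rceil$. In round $m=1,2,\dots$, pull each surviving arm once and delete those that fail test $m$. Arm $i$ fails test $m$ if $|m\theta^*-S_i(m)|$ exceeds $(\ln T)/\Delta$ when $m\le n$, or exceeds $m\Delta/2$ when $m>n$. Commit once a single arm remains. If all survivors fail together, commit to one of them with the largest $S_i(m)$.

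---

**Theorem 4.** *With $q=e^{-\Delta^2/2}$, Algorithm 2 satisfies*
$$L\le\frac{\ln T}{\Delta^2}\sum_ic_i+2K+\frac{6K}{1-q}.$$

Since $1-q\le1/2$, the additive term is at most the term $2K/\Delta^2+K(K+2)/(1-q)^2$ in [5].

The second algorithm, based on [1], needs no information about the means. We start its gap estimate at $1$, as in [1]; the initial value $0$ in [5] is a misprint.

---

**Algorithm 3** SC-UCB [5]

For $m=0,\dots,M=\lfloor\frac12\log_2(T/e)\rfloor$, put
$$\ell_m=\ln(T/4^m),\qquad n_m=\lceil2\cdot4^m\ell_m\rceil,\qquad b_m=\sqrt{2n_m\ell_m}.$$
In round $m$, bring every survivor up to $n_m$ pulls. Delete each arm whose total reward trails that of the leading survivor by more than $b_m$. Commit once a single arm remains, or to any survivor after round $M$.

---

**Theorem 5.** *With $\ln^+=\max\{\ln,0\}$, Algorithm 3 satisfies*
$$L\le\sum_{i\ne i^*}\frac{c_i}{\Delta_i^2}\big(32\ln^+(T\Delta_i^2)+60\big).$$

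This implies the bound in [5] whenever $T\Delta^2\ge1$. Some such restriction is implicit there, since that bound becomes negative as $\Delta\to0$ with $T$ fixed.

## 5 Extensions and future directions

The proof of Theorem 1(1b) also confirms a suggestion in [5] that Regime 1 requires prior information about the gap (compare [6] for two Gaussian arms). A consistent non-adaptive algorithm uses the same $N$ on all instances, and $D(\theta_i\|\theta^*)$ can be arbitrarily small. Hence $N/\ln T\to\infty$, and by (2) its total regret is not $O(\ln T)$.

We have not treated the separate hard deadline problem of [5], nor sought optimal leading constants. Qin and Russo [12] develop a sharp asymptotic theory for adaptive stopping. It would be interesting to know whether Lemma 1 shortens their lower bound as well.

## Supplementary material

### A. Consistency cannot be dropped

We use the known phenomenon that a value separating the two best means permits bounded cumulative regret [4]. Take the means $\{\frac34,\frac14,0\}$ in any order, with $\gamma=0.99$. Give an arm that has been pulled $s$ times the score $W_i(s)=2S_i(s)-s$. Let $n=\lceil8\ln T\rceil$. Pull an arm of highest current score for $N=3n+1$ periods, then commit to a most-pulled arm.

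Let $G=-\min_{s\ge0}W_{i^*}(s)$. The gambler's ruin formula gives $\mathbb P(G\ge g)=3^{-g}$ for integers $g\ge0$, so $\mathbb E[2^G]=2$. A suboptimal arm $i$ receives more than $s$ experimental pulls only if $W_i(s)\ge-G$. By Markov's inequality and independence,
$$\mathbb P(T_i(N)>s)\le\mathbb E\big[2^{W_i(s)+G}\big]\le2(7/8)^s.$$
Thus $\mathbb E[T_i(N)]\le16$ and $\mathbb P(J=i)\le2(7/8)^n\le2/T$. Every ordering therefore has
$$L\le(1-\gamma)N+36=0.24\ln T+O(1).$$
Yet the arm of mean $\frac14$ alone contributes $1/\ln3>0.9$ to $\sum_{i\ne i^*}\Delta_i/D(\theta_i\|\theta^*)$.

### B. Proof of Theorem 4

Let $m>n$ and $i\ne i^*$. By Result 1, arm $i$ passes test $m$ with probability at most $q^m$. Independently, $i^*$ fails it with probability at most $2q^m$. By (3), $\mathbb P(S_i(m)\ge S_{i^*}(m))\le q^{2m}$.

*Experimentation.* Round $m+1$ takes place only if at least two arms survive. Its length is therefore at most twice the number of suboptimal arms passing test $m$. The expected cost of experimentation is at most
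$$(n+1)\sum_ic_i+2K\sum_{m>n}q^m\le\frac{\ln T}{\Delta^2}\sum_ic_i+2K+\frac{2K}{1-q}.$$

*Commitment.* A wrong commitment requires that $i^*$ be deleted. Since $n\le2\ln T/\Delta^2$, Result 1 bounds the probability of this happening in the first $n$ rounds by $2\exp(-2\ln^2T/(n\Delta^2))\le2/T$.

Suppose instead that $i^*$ is deleted in round $m>n$ and the commitment is wrong. Then some $i\ne i^*$ either passes test $m$ while $i^*$ fails it, or has $S_i(m)\ge S_{i^*}(m)$. As $q^{2n}\le1/T$, these events have total probability at most
$$3K\sum_{m>n}q^{2m}\le\frac{3K}{T(1-q)}.$$
The expected cost of commitment is thus at most $2+3K/(1-q)\le4K/(1-q)$. ∎

### C. Proof of Theorem 5

We follow the accounting of Auer and Ortner [1], adding the cost of experimenting with the best arm. For $m\le M$ we have $\ell_m\ge1$, the numbers $n_m$ are nondecreasing, and $b_m\le2^{-m}n_m$.

For $i\ne i^*$, define the integer $m_i\ge1$ by $2\le2^{m_i}\Delta_i<4$. Say that arm $i$ *deviates* in round $m\le\min\{m_i,M\}$ if $|Z_i(n_m)|\ge b_m$. By (3), this has probability at most $2e^{-2\ell_m}\le4^m/T$.

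If no deviation precedes round $m$, then $i^*$ survives to that round and every other survivor $j$ has $m_j\ge m$. This follows by induction. In a round $m$ without deviations, each such $j$ satisfies
$$S_{i^*}(n_m)-S_j(n_m)>n_m\Delta_j-b_m.$$
The right side exceeds $-b_m$, so $i^*$ is kept. It is at least $b_m$ when $m=m_j$, so $j$ is then deleted.

*Cost from the first deviation onward.* Suppose the first deviation is by arm $i$ in round $m$. Arm $i$ and all survivors have gaps below $4\cdot2^{-m}$. Each pull from the start of that round onward therefore costs at most $4\cdot2^{-m}c_i/\Delta_i$. There are at most $T$ such pulls, so their expected cost is at most
$$\sum_{i\ne i^*}\sum_{m=0}^{m_i}\frac{4^m}{T}\cdot T\cdot\frac{4\cdot2^{-m}c_i}{\Delta_i}\le32\sum_{i\ne i^*}\frac{c_i}{\Delta_i^2}.\tag{5}$$

*Cost of all other pulls.* Among the remaining pulls, arm $i\ne i^*$ receives at most $u_i$, where, with $k=m_i-1$,
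$$u_i=\begin{cases}T&\text{if }m_i>M,\\ n_k&\text{if }m_i\le M\text{ and }S_{i^*}(n_k)-S_i(n_k)>b_k,\\ n_{k+1}&\text{otherwise.}\end{cases}$$
The best arm incurs a cost only in rounds that have another survivor, hence on at most $\max_iu_i$ of these pulls. Since $c_{i^*}\le c_i$, the remaining pulls cost at most $2\sum_{i\ne i^*}c_iu_i$. In view of (5), it suffices to prove
$$\Delta_i^2\,\mathbb E[u_i]\le16\lambda+14,\qquad\text{where }\lambda=\ln^+(T\Delta_i^2).\tag{6}$$

If $m_i>M$, then $4^{m_i}>T/e$, so $T\Delta_i^2<16e$. Now (6) follows from $y\le1+16\ln^+y$ on $(0,16e]$.

Otherwise put $x=2^k\Delta_i\in[1,2)$, and note that $\ell_k\le\lambda$. By (3), the third case in the definition of $u_i$ has probability $p\le e^{-2\ell_k(x-1)^2}$. Also,
$$\Delta_i^2\,\mathbb E[u_i]\le1+2x^2\ell_k(1+3p).$$
For $x\le\sqrt2$, this is at most $1+16\lambda$. For $x>\sqrt2$, use $\ell_kp\le1/(2e(x-1)^2)$ to bound it by
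$$1+8\lambda+\frac3e\Big(\frac x{x-1}\Big)^2\le8\lambda+14.$$
This proves (6). ∎
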